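# Robust Rotation Synchronization from an Arbitrary Initial Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li and So proved that ReSync, a spectrally initialized Riemannian subgradient method, recovers $n$ rotations under the random corruption model when $p^7q^2=\Omega(\log n/n)$, with linear rate $1-pq/16$. Here $q$ is the observation ratio and $p$ is the ratio of true observations. We prove that a smoothed form of the method needs no initialization. In every fixed dimension, if $p^2q\ge C\log n/n$, it converges linearly to the ground truth from any starting point, after an explicit polynomial number of preliminary steps. The rate can be taken as small as $(\log n/(np^2q))^{1/6}$. The guarantee extends to bounded noise and to additional outliers whose values are chosen adversarially in advance. The main step is to show that the smoothed least-unsquared objective has no spurious second-order critical point anywhere on $\mathrm{SO}(d)^n$. This holds without lifting, and it allows both the smoothing level and the ratio of true observations to tend to zero. Without smoothing, spurious local minimizers can occur.

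## 1 Introduction

Rotation synchronization asks for absolute orientations given relative ones. It is a basic step in structure from motion, robotic mapping and cryo-EM. In robust rotation synchronization (RRS), the unknowns are $X_1^\star,\dots,X_n^\star\in \mathrm{SO}(d)$, and the data are

$$
Y_{ij}=Y_{ji}^\top=\begin{cases}X_i^\star X_j^{\star\top},&\{i,j\}\in\mathcal A,\\ O_{ij},&\{i,j\}\in\mathcal E\setminus\mathcal A.\end{cases}\tag{1}
$$

The set $\mathcal E$ of observed pairs has density $q$. The true observations $\mathcal A$ make up a fraction $p$ of it, and the $O_{ij}\in\mathrm{SO}(d)$ are outliers. Wang and Singer [18] proposed the least-unsquared formulation

$$
\min_{X\in \mathrm{SO}(d)^n}\ f(X)=\sum_{\{i,j\}\in\mathcal E}\|X_iX_j^\top-Y_{ij}\|_F. \tag{2}
$$

**Related works.** The following guarantees concern the random corruption model (RCM) of Section 2.2. A semidefinite relaxation of (2) is exact when $p$ exceeds a constant [18]. Cycle-edge message passing [8] and the quadratic program of [17] estimate the corruption level of each edge. With cycles of length $\ell$, LongSync [9] does so when

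$$
n/\log n\gtrsim q^{-(\ell-1)/(\ell-2-\eta)}\,p^{-7(\ell-1)/(3(\ell-2))}
$$

for a small $\eta>0$. These exponents decrease to $1$ and $7/3$ as $\ell\to\infty$.

The closest work is that of Liu, Li and So [11]. Their algorithm ReSync takes Riemannian subgradient steps on (2), starting from the output of a spectral procedure called SpectrIn. It converges to $X^\star$ at rate $1-pq/16$ when $p^7q^2=\Omega(\log n/n)$. Their analysis is local, as is that of depth descent [14]. They attribute their sample complexity to the demands on the initial point, and they leave noise and adversarial outliers open.

The global results that we know of concern the least-squares loss, which does not give exact recovery under (1). With clean data, this loss has no spurious local minima on the complete graph [16] and, for $d=2$, on expanders [1]. Other landscape results lift the variables to a larger Stiefel manifold [13, 15, 10]. Zhang and Cui [19] analyze the randomly initialized generalized power method on $\mathrm O(3)$ with complete Gaussian data. For a different problem, robust phase retrieval, the landscape of a smoothed robust loss is studied in [20].

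**Main contributions.** We study a smoothed version of ReSync, which we call GReSync (global ReSync). The analysis has three parts.

- **(S.1)** *Local convergence.* The smoothed objective has a critical point $\widehat X$ near $X^\star$. Started near $\widehat X$, the iteration with geometrically decreasing smoothing converges linearly to $X^\star$ (Theorem 2).
- **(S.2)** *Global landscape.* Up to a global rotation, $\widehat X$ is the only second-order critical point on $\mathrm{SO}(d)^n$ (Theorem 3). The corresponding statement for (2) itself is false (Proposition 2).
- **(S.3)** *Global convergence.* Slightly perturbed gradient steps approach $\widehat X$ from every starting point (Theorem 4).

Together they give Theorem 1, which compares with the main theorem of [11] as follows.

| | [11, Theorem 1] | Theorem 1 |
|---|---|---|
| Starting point | SpectrIn | arbitrary, with a polynomial burn-in |
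| Condition | $p^7q^2\gtrsim\log n/n$ | $p^2q\gtrsim \log n/n$ |
| Linear rate | $1-pq/16$ | any value in $[(\log n/(np^2q))^{1/6},\,1/2]$ |
| Noise, non-uniform outliers | not covered | covered |

**Notation.** The dimension $d\ge2$ is fixed, and $c,C>0$ denote constants that depend only on $d$, as do those in $O(\cdot)$. We write $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple of matrices, and $\|\cdot\|_2$ for the operator norm. The neighbors of $i$ in $\mathcal E$ and $\mathcal A$ form the sets $\mathcal E_i$ and $\mathcal A_i$. Let

$$
\operatorname{dist}(X,Z)=\min_{Q\in \mathrm{SO}(d)}\|X-ZQ\|,\qquad \operatorname{osc}(X)=\max_{i,j}\|X_iX_j^\top-X_i^\star X_j^{\star\top}\|,
$$

and let $\operatorname{dist}_\infty(X,Z)=\max_i\|X_i-Z_iQ\|$ for a minimizing $Q$. Then

$$
\operatorname{dist}_\infty(X,X^\star)\le2\operatorname{osc}(X),\qquad |\operatorname{osc}(X)-\operatorname{osc}(Z)|\le2\operatorname{dist}(X,Z).
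$$

Let $\mathfrak g$ be the space of skew-symmetric $d\times d$ matrices, and let $\operatorname{skew}(M)=(M-M^\top)/2$. For $a\in\mathfrak g^n$, put $Xe^a=(X_ie^{a_i})_i$. For a smooth $\varphi$, the gradient and Hessian of $a\mapsto\varphi(Xe^a)$ at $0$ are denoted by $\nabla\varphi(X)\in\mathfrak g^n$ and $\operatorname{Hess}\varphi(X)$. They represent the Riemannian gradient and Hessian. Finally, $\mathbf I=(I,\dots,I)$.

## 2 Algorithm and Setup

### 2.1 GReSync: Algorithm Development

For a scale $\sigma>0$, define

$$
f_\sigma(X)=\frac1{npq}\sum_{\{i,j\}\in\mathcal E}\sqrt{\|X_iX_j^\top-Y_{ij}\|^2+\sigma^2}.
$$

Its gradient has blocks

$$
\nabla_if_\sigma(X)=-\frac1{npq}\sum_{j\in\mathcal E_i}\frac{\operatorname{skew}(X_i^\top Y_{ij}X_j)}{\sqrt{\|X_iX_j^\top-Y_{ij}\|^2+\sigma^2}}.
$$

Up to normalization, this is the Riemannian subgradient of ReSync with $\sigma^2$ added under each root. Smoothing of this kind was used for synchronization in [2]. Decreasing the smoothing along the iterations is standard in reweighted least squares [4].

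> **Algorithm 1 (GReSync).** Input: any $X\in\mathrm{SO}(d)^n$ and parameters $\sigma_0,\gamma,\mu,K$.
>
> *Stage I.* Repeat $K$ times: draw $\xi$ uniformly from the ball of radius $n^{-5}$ in $\mathfrak g^n$, and set $X\leftarrow X\exp(-\mu\nabla f_{\sigma_0}(X)+\xi)$. Call the result $X^0$.
>
> *Stage II.* For $k=0,1,\dots$, set $\sigma_k=\sigma_0\gamma^k$ and $X^{k+1}=X^k\exp(-\sigma_k\nabla f_{\sigma_k}(X^k))$.

Each step costs $O(n+|\mathcal E|)$ operations. The perturbation $\xi$ is there because the starting point may be a saddle.

### 2.2 RCM Setup for Theoretical Analysis

In the RCM, each pair lies in $\mathcal E$ with probability $q$. Each observed pair lies in $\mathcal A$ with probability $p$, and the $O_{ij}$ are Haar distributed. All these choices are independent.

We work in a larger model, the *$(\tau,\varepsilon)$-perturbed RCM*. Here a pair in $\mathcal A$ carries the measurement $Y_{ij}=X_i^\star N_{ij}X_j^{\star\top}$. The $N_{ij}=N_{ji}^\top\in\mathrm{SO}(d)$ are fixed before the random choices, and they are arbitrary subject to

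$$
\#\{j:\|N_{ij}-I\|>\tau\}\le\varepsilon n\quad\text{for every } i. \tag{3}
$$

Thus the true observations carry noise of size at most $\tau$, possibly biased, except for a fraction $\varepsilon$ that may take any values.

We call the model *noise-free* if $\tau=0$ and every $N_{ij}\neq I$ satisfies $\|N_{ij}-I\|\ge n^{-4}$. The RCM is the noise-free case in which all $N_{ij}=I$.

## 3 Main Results

> **Standing assumption.** The data follow the $(\tau,\varepsilon)$-perturbed RCM, and
> $$\sqrt{\frac{\log n}{np^2q}}\le\varepsilon\le\varepsilon_0$$
> for a sufficiently small constant $\varepsilon_0=\varepsilon_0(d)$. A scale $\sigma$ is *admissible* if $\max\{\tau/\varepsilon,n^{-30}\}\le\sigma\le1$. We fix an admissible $\sigma_0\ge\varepsilon^{1/3}$ and a rate $\gamma\in[\varepsilon^{1/3},1/2]$.

For the RCM, such parameters exist whenever $p^2q\ge\varepsilon_0^{-2}\log n/n$.

**Theorem 1 (overall).** *For suitable constants $c_1,C_1$, let*

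$$
\mu=c_1p\sigma_0^2,\qquad K=\lceil C_1np^{-3}\sigma_0^{-11}\log^4n\rceil .
$$

*With probability $1-O(n^{-2})$, the data have the following property. For every starting point, with probability at least $1-n^{-2}$ over the perturbations, GReSync satisfies*

$$
\operatorname{dist}_\infty(X^{k+1},X^\star)\le C\varepsilon\sigma_0\gamma^k,\qquad \operatorname{dist}(X^{k+1},X^\star)\le C\sqrt n\,\varepsilon\sigma_0\gamma^k \tag{4}
$$

*for every $k\ge0$ such that $\sigma_k$ is admissible. In the noise-free case, and in particular under the RCM, (4) holds for all $k\ge0$.*

The starting point may depend on the data. A simple choice of parameters is $\sigma_0=1$ and $\gamma=1/2$.

With noise and $\gamma=1/2$, the last admissible step gives $\operatorname{dist}_\infty=O(\tau+n^{-30})$. An error of order $\tau$ is unavoidable in this model, because taking $N_{1j}=N$ for all $j$ produces the same data as replacing $X_1^\star$ by $X_1^\star N$.

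Under the RCM, Stage I can be skipped if a spectral start is used; see Appendix A.5.

### 3.1 Analysis of Stage II with Leave-One-Out Technique

**Theorem 2 (local convergence).** *With probability $1-O(n^{-2})$, the function $f_{\sigma_0}$ has a critical point $\widehat X$ with $\operatorname{osc}(\widehat X)\le C\varepsilon\sigma_0$ and the following property. From every $X^0$ with $\operatorname{dist}(X^0,\widehat X)\le\varepsilon\sigma_0$, Stage II satisfies (4) for the values of $k$ stated in Theorem 1.*

**Proof outline of Theorem 2.** We may take $X^\star=\mathbf I$. The expected loss of a Haar outlier is constant, so we compare $f_\sigma$ with

$$
F_\sigma(X)=\frac1n\sum_{i<j}\sqrt{\|X_i-X_j\|^2+\sigma^2}.
$$

The off-diagonal blocks of the Hessian of $f_\sigma-F_\sigma$ form a uniformly small operator. The diagonal block at a node is small when the configuration is nearly independent of the measurements at that node.

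The output of Stage I has no evident independence of this kind. We therefore construct a reference path that starts at the ground truth, deforms $F_{\sigma_0}$ slowly into $f_{\sigma_0}$, and then runs Stage II. The leave-one-out technique [21, 12] applies to this path, and the path attracts nearby trajectories. The full proof is in Appendix A.

### 3.2 Global Landscape

**Theorem 3 (no spurious second-order critical points).** *There is a constant $\lambda=\lambda(d)\in(0,1]$ such that the following holds with probability $1-O(n^{-2})$. For every $X\in\mathrm{SO}(d)^n$, with $\Delta=\operatorname{dist}(X,\widehat X)$,*

$$
\lambda\Delta^2\le f_{\sigma_0}(X)-f_{\sigma_0}(\widehat X)\le2\Delta^2/\sigma_0, \tag{5}
$$

*and*

$$
\|\nabla f_{\sigma_0}(X)\|\ge\lambda\Delta\qquad\text{or}\qquad\lambda_{\min}(\operatorname{Hess}f_{\sigma_0}(X))\le-\lambda. \tag{6}
$$

This theorem takes the place of the weak sharpness property in [11], which is established only within $\operatorname{dist}_\infty=O(p)$ of $X^\star$.

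**Proof outline of Theorem 3.** We first treat $F_\sigma$, with constants that do not depend on $\sigma$.

**Proposition 1.** *Let $0<\sigma\le1$, and let $W\in\mathrm{SO}(d)^n$ satisfy $\Delta:=\|W-\mathbf I\|=\operatorname{dist}(W,\mathbf I)$. Then*

$$
c\Delta^2\le F_\sigma(W)-F_\sigma(\mathbf I)\le\Delta^2/\sigma .
$$

*Moreover, either $\|\nabla F_\sigma(W)\|\ge c\Delta$, or there is $u\in\mathfrak g^n$ with*

$$
\|u_i\|\le2\|W_i-I\|\ \text{ for all } i,\qquad \langle u,\operatorname{Hess}F_\sigma(W)u\rangle\le-c\Delta^2 .
$$

We average the Hessian over directions obtained by projecting one common matrix onto all the tangent spaces. This device comes from least-squares synchronization [13, 15]. On $\mathrm{SO}(d)$ it leaves a term of indefinite sign. The new observation is that the first derivative toward the mean of the blocks is bounded by the same term with the opposite sign, minus a variance.

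To transfer Proposition 1 to $f_{\sigma_0}$, we recenter $F_{\sigma_0}$ at $\widehat X$. The error terms then vanish at $\widehat X$ to the right order, so the conclusion also covers configurations with a single misplaced node. The full proof is in Appendix B.

The next result, proved in Appendix D, shows that the smoothing cannot simply be dropped.

**Proposition 2.** *Consider the RCM with $d=2$, $p\le1/2$, $q\to0$ and $np^2q^2/\log n\to\infty$. With probability tending to one, problem (2) has a local minimizer that is not a global rotation of $X^\star$.*

### 3.3 Convergence Analysis and Proof of Theorem 1

**Theorem 4 (convergence of Stage I).** *Suppose that (5) and (6) hold for all $X$, and that $\max_i|\mathcal E_i|\le2nq$. Take $\mu$ and $K$ as in Theorem 1. From every starting point, Stage I returns a point with $\operatorname{dist}(X^0,\widehat X)\le\varepsilon\sigma_0$ with probability at least $1-n^{-2}$.*

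**Proof outline of Theorem 4.** We adapt the localization and coupling argument of Jin et al. [6]; see [3] for a version on manifolds. Split Stage I into epochs. An epoch that travels far lowers the objective, so some epoch must travel little. Such an epoch is very unlikely to start at a point of strongly negative curvature. By (5) and (6), it then reduces the optimality gap geometrically. The full proof is in Appendix C.

**Proof of Theorem 1.** The conclusions of Theorems 2 and 3 and the degree bound hold together with probability $1-O(n^{-2})$. On this event, Theorem 4 brings any starting point within $\varepsilon\sigma_0$ of $\widehat X$. Theorem 2 then gives (4). ∎

## 4 Conclusion and Discussions on Limitations

When $p^2q\gtrsim\log n/n$, smoothing removes all spurious local minima of the least-unsquared objective. Gradient steps from any point, followed by a geometric decrease of the smoothing, then converge to the true rotations.

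**Limitations.** The guarantee concerns a smoothed and perturbed iteration, not the unmodified ReSync. Our bound for Stage I is $O(np^{-3}\log^4n)$ steps when $\sigma_0=1$, so it shows that a spectral start is unnecessary but does not show that omitting it is faster. We do not know whether polylogarithmically many steps suffice.

The step sizes use $p$ and $q$, and we have not tracked the dependence on $d$. The perturbations $N_{ij}$ must be fixed before the random choices are made. We do not claim that our condition on $p$ and $q$ is information-theoretically necessary, since exact measurements can also be detected by testing cycles for exact consistency.

## Appendix A. Full Proof of Theorem 2

Replacing $X_i$ by $X_i^{\star\top}X_i$ and $Y_{ij}$ by $X_i^{\star\top}Y_{ij}X_j^\star$ preserves the model and the algorithm. In all appendices we therefore take $X^\star=\mathbf I$, so that $\operatorname{osc}(X)=\max_{i,j}\|X_i-X_j\|$.

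Put $\kappa=\sqrt\varepsilon$. The constant $\varepsilon_0$ is chosen after all other constants. The standing assumption forces $n$ to be large, and it gives

$$
p,\varepsilon\ge n^{-1/2},\qquad \sigma_0,\gamma\ge n^{-1/6},\qquad npq\ge\varepsilon^{-2}\log n .
$$

**Calculus on the group.** Any two points satisfy $X'=Xe^a$ for some $a$ with $\|X_i-X_i'\|\le\|a_i\|\le\frac\pi2\|X_i-X_i'\|$. We call $t\mapsto Xe^{ta}$ the geodesic between them.

Let $J\varphi(X)$ be the derivative of $a\mapsto\nabla\varphi(Xe^a)$ at $0$. Its symmetric part is $\operatorname{Hess}\varphi(X)$. The commutation rule for left-invariant vector fields gives

$$
\langle b,J\varphi\,a\rangle-\langle a,J\varphi\,b\rangle=\langle\nabla\varphi,[a,b]\rangle, \tag{7}
$$

where the commutator is taken blockwise. If $\varphi$ is invariant under global rotations, then $\sum_i\nabla_i\varphi=0$. For $w\in\mathfrak g^n$, write $\bar w=\frac1n\sum_iw_i$ and $\Pi w=(w_i-\bar w)_i$.

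**The graph event.** We use [7, Theorem 5.2]. It states that if a graph has independent edges with probabilities at most $\delta/n$, where $\delta\ge\log n$, then its adjacency matrix satisfies $\|A-\mathbb EA\|_2\le C\sqrt\delta$ with probability at least $1-n^{-3}$.

Together with Bernstein's inequality, this shows that with probability $1-O(n^{-2})$, for all $i$,

$$
\begin{gathered}
\|A_{\mathcal E}-q\mathbf 1\mathbf 1^\top\|_2\le C\sqrt{nq},\qquad \|A_{\mathcal A}-pq\mathbf 1\mathbf 1^\top\|_2\le C\sqrt{npq},\qquad|\mathcal E_i|\le2nq,\\
\big||\mathcal A_i|-npq\big|\le C\varepsilon npq,\qquad \#\{j\in\mathcal A_i:\|N_{ij}-I\|>\tau\}\le C\varepsilon npq .
\end{gathered}\tag{8}
$$

### A.1 Concentration

Fix an admissible $\sigma$, and let $\psi_N(x,y)=(\|x-Ny\|^2+\sigma^2)^{1/2}$. Fix an orthonormal basis of $\mathfrak g$. The symbol $\partial^k$ denotes a composition of $k$ left-invariant derivatives along basis elements, each acting on $x$ or on $y$.

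For $1\le j\le4$, the $j$-th Euclidean derivative of $z\mapsto(\|z\|^2+\sigma^2)^{1/2}$ is $O(\sigma^{1-j})$. By the chain rule, for $k=1,2,3$,

$$
|\partial^k\psi_N|\le C\sigma^{1-k},\qquad|\partial^k(\psi_N-\psi_I)|\le C\sigma^{1-k}\min\{1,\|N-I\|/\sigma\}. \tag{9}
$$

Set $e_{ii}=0$ and, for $i\ne j$,

$$
e_{ij}=\frac{\mathbf 1_{\{i,j\}\in\mathcal E}}{npq}\,\psi_{Y_{ij}}-\frac1n\psi_I .
$$

Then $f_\sigma-F_\sigma=\sum_{i<j}e_{ij}(X_i,X_j)$, and $e_{ij}(x,y)=e_{ji}(y,x)=e_{ij}(xQ,yQ)$.

For Haar $O$, the function $\mathbb E\psi_O$ is constant on $\mathrm{SO}(d)^2$. Hence $\mathbb E\partial^ke_{ij}=\frac1n\partial^k(\psi_{N_{ij}}-\psi_I)$. From (3), (9) and $\tau\le\varepsilon\sigma$, we obtain

$$
\sum_j\sup_{x,y}|\mathbb E\partial^ke_{ij}(x,y)|\le C\varepsilon\sigma^{1-k}. \tag{10}
$$

The same bound holds for the sum over $i$.

**Lemma 1.** *Outside an event of probability $e^{-n}$, (8) implies that for all $X,Z\in\mathrm{SO}(d)^n$ and all $\partial^k$ with $1\le k\le3$,*

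$$
\big\|\big(\partial^ke_{ij}(X_i,Z_j)\big)_{i,j}\big\|_2\le C\varepsilon\sigma^{1-k}. \tag{11}
$$

*Proof.* By (10), the expectation of this matrix obeys the bound. Let $M(X,Z)$ be the centered matrix multiplied by $c\,npq\,\sigma^{k-1}$. By (9), its entries have the form $w_{ij}-\mathbb Ew_{ij}$ with $|w_{ij}|\le(A_{\mathcal E})_{ij}$. It suffices to prove $\|M\|_2\le C\sqrt{nq\log n}$.

The entries are $Cn^{30}$-Lipschitz in $(X_i,Z_j)$. We may thus restrict all blocks to an $n^{-33}$-net of $\mathrm{SO}(d)$. Also, $\|M\|_2\le2\max u^\top Mv$, where $u$ and $v$ range over a $1/4$-net of the unit sphere. This leaves $e^{Cn\log n}$ choices of $(X,Z,u,v)$.

Following [5], call $(i,j)$ *light* if $|u_iv_j|\le\theta:=\sqrt{q/(n\log n)}$, and *heavy* otherwise.

The light part of $u^\top Mv$ is a sum of independent centered terms, one for each unordered pair. Each term is at most $4\theta$ in absolute value, and the total variance is at most $2q$. By Bernstein's inequality and a union bound, outside an event of probability $e^{-n}$, all light parts are at most

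$$
C\big(\sqrt{qn\log n}+\theta n\log n\big)=2C\sqrt{nq\log n}.
$$

For the heavy part, let

$$
S_l=\{i:2^{-l}<|u_i|\le2^{1-l}\},\qquad S'_l=\{j:|v_j|>2^{l-1}\theta\}.
$$

Since $\theta\ge1/n$, every heavy pair lies in $S_l\times S_l'$ for some $1\le l\le1+\log_2n$. On these products, $|u_iv_j|>\theta/2$. Using $|M_{ij}|\le(A_{\mathcal E}-q\mathbf 1\mathbf 1^\top)_{ij}+2q$, we bound the heavy part by

$$
\|A_{\mathcal E}-q\mathbf 1\mathbf 1^\top\|_2\sum_l\|u_{S_l}\|+\frac{4q}\theta\sum_{i,j}u_i^2v_j^2\le C\sqrt{nq\log n}.
$$

The last step uses (8) and the Cauchy–Schwarz inequality over $l$. ∎

We record two consequences of (11). Put $e_i^Z(x)=\sum_je_{ij}(x,Z_j)$. Differentiating along the geodesic from $Z'$ to $Z$, and applying (11) with $k=2,3$, gives for all $X,Z,Z'$

$$
\sum_i\Big(\|\nabla(e_i^Z-e_i^{Z'})(X_i)\|^2+\sigma^2\|J(e_i^Z-e_i^{Z'})(X_i)\|_2^2\Big)\le C\frac{\varepsilon^2}{\sigma^2}\|Z-Z'\|^2. \tag{12}
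$$

Next, the off-diagonal blocks of $J(f_\sigma-F_\sigma)$ consist of boundedly many matrices of the form (11) with $k=2$. Hence

$$
\nabla_i(f_\sigma-F_\sigma)(X)=\nabla e_i^X(X_i),\qquad\big\|J(f_\sigma-F_\sigma)(X)-\operatorname{BlkDiag}\big(Je_i^X(X_i)\big)\big\|_2\le\frac{C\varepsilon}\sigma. \tag{13}
$$

Define the *incoherence* of $Z$ at node $i$ and scale $\sigma$ by

$$
\iota_i(Z)=\sup_{x\in \mathrm{SO}(d)}\max\{\|\nabla e_i^Z(x)\|,\ \sigma\|Je_i^Z(x)\|_2\}.
$$

It is invariant under global rotations of $Z$. So (12) gives

$$
|\iota_i(Z)-\iota_i(Z')|\le C(\varepsilon/\sigma)\operatorname{dist}(Z,Z'). \tag{14}
$$

**Lemma 2.** *There is a constant $B\ge1$ with the following property. If a random point $Z$ is independent of the data on the pairs containing $m$, then $\iota_m(Z)\le B\varepsilon$ with probability at least $1-n^{-5}$.*

*Proof.* Condition on $Z$. For fixed $x$ and $k\in\{1,2\}$, the quantity $npq\,\sigma^{k-1}\partial^ke_m^Z(x)$ is a sum of independent bounded terms with total variance $O(nq)$. Its mean is $O(\varepsilon npq)$ by (10). Bernstein's inequality bounds the deviations by $C\sqrt{nq\log n}\le C\varepsilon npq$, simultaneously for all $x$ in an $n^{-33}$-net. The Lipschitz bound used in Lemma 1 extends this to all $x$. ∎

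### A.2 One-Step Contraction

Call $Z$ *regular at scale $\sigma$* if $\operatorname{osc}(Z)\le\kappa\sigma$ and $\max_i\iota_i(Z)\le2B\varepsilon$. For $t\in[0,1]$, define

$$
f^t_\sigma=F_\sigma+t\sum_{i<j}e_{ij},\qquad T(X)=X\exp(-\sigma\nabla f_\sigma^t(X)).
$$

Define $T^{(m)}$ in the same way, omitting all $e_{ij}$ with $m\in\{i,j\}$. These maps commute with global rotations.

**Lemma 3.** *Assume (11). Let $Z$ be regular, and let $\operatorname{dist}(X,Z),\operatorname{dist}(X',Z)\le\kappa\sigma$. Then*

1. $\operatorname{osc}(T(Z))\le C\varepsilon\sigma$;
2. $\operatorname{dist}(T(X),T(X'))\le C\kappa\operatorname{dist}(X,X')$;
3. $\|T(X)-T^{(m)}(X)\|\le C\varepsilon\sigma$.

*Proof.* (1) Rotate so that $Z_1=I$. Then $Z_i=e^{a_i}$ with $\|a_i\|\le2\kappa\sigma$. In the formula for $\nabla_iF_\sigma(Z)$, the numerators are $-\operatorname{skew}(Z_i^\top Z_j)=a_i-a_j+O(\kappa^2\sigma^2)$. The denominators are $\sigma(1+O(\kappa^2))$. With (13), regularity and $\kappa^2=\varepsilon$, we get

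$$
\sigma\nabla_if^t_\sigma(Z)=a_i-\bar a+O(\varepsilon\sigma).
$$

Hence $T(Z)_i=I+\bar a+O(\varepsilon\sigma)$ for every $i$.

(2) Align $X'$ with $X$, and let $X(s)=Xe^{sw}$ be the geodesic from $X$ to $X'$. It stays within $\operatorname{dist}$ at most $C\kappa\sigma$ of $Z$. Along it, $\operatorname{osc}\le C\kappa\sigma$, and $\iota_i\le C\varepsilon$ by (14).

At a point whose blocks are all equal, $\sigma JF_\sigma=\Pi$. By (9), each second derivative of $\psi_I$ at $(X_i(s),X_j(s))$ is within $C\kappa/\sigma$ of its value at $(X_1(s),X_1(s))$. Bounding row and column sums, and then using (13), gives

$$
\|\sigma Jf_\sigma^t(X(s))-\Pi\|_2\le C\kappa .
$$

Put $b(s)=-\sigma\nabla f^t_\sigma(X(s))$. Then $\|b_i\|\le C\kappa\sigma$ and $\|\dot b+\Pi w\|\le C\kappa\|w\|$. The blocks $V_i(s)=X_i(s)e^{b_i(s)}$ of $T(X(s))$ satisfy

$$
V_i^\top\dot V_i=w_i+\dot b_i+O\big(\kappa(\|w_i\|+\|\dot b_i\|)\big)=\bar w+\eta_i,\qquad\text{where }\|\eta\|\le C\kappa\|w\|.
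$$

So the curve $V(s)e^{-s\bar w}$ has speed at most $C\kappa\|w\|$. It joins $T(X)$ to a global rotation of $T(X')$.

(3) Consider the gradient of $\sum_je_{mj}(X_m,X_j)$. Its $m$-th block has norm at most $\iota_m(X)\le C\varepsilon$. Its other blocks are given by the $m$-th rows of matrices in (11) with $k=1$, so together they have norm $O(\varepsilon)$. The claim follows because the exponential is 1-Lipschitz on $\mathfrak g$. ∎

### A.3 The Reference Path

For $k\ge-n$, let $T_k$ and $T_k^{(m)}$ be the maps above with

$$
t=\min\{1,1+k/n\},\qquad\sigma=\sigma_k:=\sigma_0\gamma^{\max\{k,0\}} .
$$

For $k\ge0$, the map $T_k$ is the update of Stage II. Starting from $Z^{-n}=Z^{-n,m}=\mathbf I$, define

$$
Z^{k+1}=T_k(Z^k),\qquad Z^{k+1,m}=T_k^{(m)}(Z^{k,m}).
$$

The point $Z^{k,m}$ is independent of the data on the pairs containing $m$.

There are at most $2n$ indices $k$ with $\sigma_k$ admissible. Hence, with probability $1-O(n^{-2})$, the event (8) holds and, for each such $k$, both (11) and $\max_m\iota_m(Z^{k,m})\le B\varepsilon$ hold at scale $\sigma_k$. We work on this event.

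*Regularity.* We prove by induction that, as long as $\sigma_k$ is admissible,

$$
\operatorname{osc}(Z^k)\le\kappa\sigma_k,\qquad\max_m\operatorname{dist}(Z^k,Z^{k,m})\le\kappa\sigma_k. \tag{15}
$$

This is trivial for $k=-n$. If it holds for $k$, then (14) gives $\iota_m(Z^k)\le B\varepsilon+C\varepsilon\kappa\le2B\varepsilon$. So $Z^k$ is regular, and Lemma 3 yields

$$
\operatorname{osc}(Z^{k+1})\le C\varepsilon\sigma_k,\qquad\operatorname{dist}(Z^{k+1},Z^{k+1,m})\le C\kappa^2\sigma_k+C\varepsilon\sigma_k. \tag{16}
$$

Both bounds are $O(\varepsilon\sigma_k)$, whereas $\kappa\sigma_{k+1}\ge\varepsilon^{5/6}\sigma_k$. This closes the induction.

*The critical point.* Let $d_k=\operatorname{dist}(Z^{k+1},Z^k)$. Since $\nabla F_{\sigma_0}(\mathbf I)=0$, we have $d_{-n}=0$. For $-n<k\le0$, the maps $T_k$ and $T_{k-1}$ differ only by an increment of $1/n$ in $t$. Lemma 3(2), (13) and regularity give, inductively,

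$$
d_k\le C\kappa d_{k-1}+\frac{\sigma_0}n\cdot2B\varepsilon\sqrt n\le\varepsilon\sigma_0 .
$$

In particular, $\operatorname{dist}(T_0(Z^0),Z^0)\le\varepsilon\sigma_0$. By Lemma 3(2), $T_0$ maps the ball $\{\operatorname{dist}(\cdot,Z^0)\le2\varepsilon\sigma_0\}$ into itself and is a $\frac12$-contraction there. So the ball contains a fixed point $\widehat X$ modulo global rotations.

At this point, the matrices $\exp(-\sigma_0\nabla_if_{\sigma_0}(\widehat X))$ all coincide. Their exponents have norm $O(\kappa)$, so the exponents coincide too. Since they sum to zero, $\nabla f_{\sigma_0}(\widehat X)=0$. By (14) and (16), at scale $\sigma_0$,

$$
\operatorname{osc}(\widehat X)\le C\varepsilon\sigma_0,\qquad\max_i\iota_i(\widehat X)\le C\varepsilon. \tag{17}
$$

*Stage II.* If $\operatorname{dist}(X^0,\widehat X)\le\varepsilon\sigma_0$, then $\operatorname{dist}(X^0,Z^0)\le\kappa\sigma_0$. Lemma 3(2) gives, inductively,

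$$
\operatorname{dist}(X^{k+1},Z^{k+1})\le C\kappa^2\sigma_k\le\kappa\sigma_{k+1}.
$$

Combining this with (16), we obtain

$$
\operatorname{osc}(X^{k+1})\le C\varepsilon\sigma_k \tag{18}
$$

for every $k\ge0$ with $\sigma_k$ admissible. This implies (4).

### A.4 All Iterations in the Noise-Free Case

It remains to extend (18) to scales below $n^{-30}$. At these scales, the rescaled iteration is a tiny perturbation of a single fixed contraction.

Let $\mathcal A^0$ be the set of edges with $Y_{ij}=I$. A Haar rotation lies within $t$ of $I$ with probability $O(t)$. So, with probability $1-O(n^{-2})$, all other observed edges satisfy $\|Y_{ij}-I\|\ge n^{-4}$.

On the convex set $\mathcal U=\{u\in\mathfrak g^n:\max_{i,j}\|u_i-u_j\|\le\kappa\}$, define

$$
\Lambda(u)_i=u_i-\frac1{npq}\sum_{j\in\mathcal A_i^0}\frac{u_i-u_j}{\sqrt{1+\|u_i-u_j\|^2}}+\frac1{npq}\sum_{j\in\mathcal E_i\setminus\mathcal A_i^0}\frac{\operatorname{skew}(Y_{ij})}{\|Y_{ij}-I\|}.
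$$

By (8), the Laplacian of $\mathcal A^0$ divided by $npq$ equals $\Pi+O(\varepsilon)$ in operator norm. For $\|z\|\le\kappa$, the derivative of $z/\sqrt{1+\|z\|^2}$ is the identity plus $O(\varepsilon)$. Also, $\Lambda$ commutes with adding a constant tuple. In the seminorm $|u|=\|\Pi u\|$, we therefore have

$$
|\Lambda(u)-\Lambda(u')|\le C\varepsilon|u-u'|\qquad(u,u'\in\mathcal U). \tag{19}
$$

Put $u_i^k=\sigma_k^{-1}\log(X_i^kX_1^{k\top})$, so that $u_1^k=0$. Suppose that $u^k\in\mathcal U$ and $\sigma_k\le n^{-20}$.

Compare the terms of $\nabla_if_{\sigma_k}(e^{\sigma_ku^k})$ with those of $u_i^k-\Lambda(u^k)_i$, before division by $npq$. They differ by $O(\sigma_k)$ on $\mathcal A^0$, and by $O(n^4\sigma_k)$ on the other edges. Since $|\mathcal E_i|/(npq)\le2/p\le n$, it follows that

$$
X_i^{k+1}X_1^{k\top}=I+\sigma_k\Lambda(u^k)_i+O(n^5\sigma_k^2).
$$

Thus $\gamma u_i^{k+1}=\Lambda(u^k)_i-\Lambda(u^k)_1+O(n^5\sigma_k)$, and so

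$$
|u^{k+1}-\gamma^{-1}\Lambda(u^k)|\le n^6\sigma_k. \tag{20}
$$

Let $k_1$ be the first index with $\sigma_{k_1}\le n^{-20}$, and let $k_2$ be the last index with $\sigma_{k_2}\ge n^{-30}$. Then $\sigma_{k_1}\ge n^{-21}$ and $\sigma_{k_2}\le n^{-29}$. For $k_1\le k\le k_2$, (18) gives

$$
\max_{i,j}\|u_i^k-u_j^k\|\le C\varepsilon/\gamma\le\kappa/2 .
$$

Let $\delta_k=|u^{k+1}-u^k|$, so that $\delta_{k_1}\le n$. Note that $C\varepsilon/\gamma\le\gamma/2$. As long as $u^{k_1},\dots,u^k\in\mathcal U$ with $k>k_1$, (19) and (20) give

$$
\frac{\delta_k}{\sigma_k}\le\frac12\,\frac{\delta_{k-1}}{\sigma_{k-1}}+2n^7,\qquad\text{and hence}\qquad\delta_k\le n^{22}\sigma_k .
$$

For such $k\ge k_2$, summing gives $|u^{k+1}-u^{k_2}|\le2n^{-7}$. Therefore

$$
\max_{i,j}\|u_i^{k+1}-u_j^{k+1}\|\le C\varepsilon/\gamma+4n^{-7}\le\kappa .
$$

By induction, the sequence never leaves $\mathcal U$. Multiplying the first of these inequalities by $\sigma_{k+1}$ proves (18) for all $k$. This completes the proof of Theorem 2. ∎

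### A.5 Skipping Stage I with a Spectral Start

This remark is not used elsewhere. Under the RCM, let $\Phi$ be the scaled eigenvector matrix that SpectrIn rounds. By [11, Lemmas 4–6 and the bound displayed in the proof of Lemma 4], the following hold with probability $1-O(1/n)$:

- All blocks of $\Phi$ lie within $C\varepsilon$ of one rotation.
- For each $m$, $\min_{Q\in\mathrm O(d)}\|\Phi-\Phi^{(m)}Q\|\le C\varepsilon$, where $\Phi^{(m)}$ is independent of the data on the pairs containing $m$.

Negate the last column of $\Phi^{(m)}$ if its first block has negative determinant. The minimizing $Q$ then lies in $\mathrm{SO}(d)$. Let $Z^0$ and $Z^{0,m}$ be the blockwise projections of $\Phi$ and $\Phi^{(m)}$ onto $\mathrm{SO}(d)$.

The projection is Lipschitz near $\mathrm{SO}(d)$, so (15) holds at $k=0$. The regularity induction and Appendix A.4 now apply with $X^k=Z^k$. Thus Stage II started from SpectrIn satisfies (4) for all $k\ge0$, with probability $1-O(1/n)$.

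## Appendix B. Full Proof of Theorem 3

### B.1 Proof of Proposition 1

In this subsection, $\mathbb E$, $\mathbb P$ and $\operatorname{Var}$ refer to independent uniform indices $i,j\in\{1,\dots,n\}$. Define

$$
S_{ij}=(W_i-W_j)^\top(W_i-W_j),\qquad s=s_{ij}=\tfrac12\operatorname{tr}S_{ij}\in[0,2d],\qquad m_i=\mathbb E_js_{ij},
$$

$$
\phi(s)=\sqrt{2s+\sigma^2},\qquad\omega(s)=s\phi'(s),\qquad P=\mathbb E[\omega(s)(2-s)].
$$

Then $F_\sigma(W)=\frac n2\mathbb E\phi(s)-\frac\sigma2$. The function $\phi$ is concave. On $[0,2d]$, uniformly in $\sigma\le1$,

$$
\omega'(s)=\frac{s+\sigma^2}{\phi(s)^3}\ge c,\qquad cs\le\omega(s)\le C,\qquad cs\le\phi(s)-\phi(0)\le\frac s\sigma .
$$

For each $j$, we have $\sum_i\|W_i-W_j\|^2\ge\Delta^2$. Also $s_{ij}\le\|W_i-I\|^2+\|W_j-I\|^2$. Therefore

$$
\frac{\Delta^2}{2n}\le\mathbb Es\le\frac{2\Delta^2}n. \tag{21}
$$

This proves the bounds on $F_\sigma(W)-F_\sigma(\mathbf I)$.

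**Step 1: test directions.** For $G\in\mathbb R^{d\times d}$, let $v_i=v_i^G=W_i^\top G-G^\top W_i$. Dots denote derivatives at $t=0$ along $We^{tv}$. We claim that

$$
\dot s_{ij}=-\langle G,(W_i+W_j)S_{ij}\rangle,\qquad\sum_G\ddot s_{ij}=2s_{ij}(2-s_{ij}), \tag{22}
$$

where the sum runs over any orthonormal basis of $\mathbb R^{d\times d}$.

Put $U=W_i^\top W_j$ and $G=W_iH$. Then

$$
v_i=H-H^\top,\qquad v_j=U^\top H-H^\top U,\qquad S_{ij}=2I-U-U^\top .
$$

Since $s_{ij}(t)=d-\operatorname{tr}(e^{-tv_i}Ue^{tv_j})$, we have

$$
\dot s_{ij}=-\operatorname{tr}(U(v_j-v_i))=-\langle H,\,I+U-U^\top-U^2\rangle=-\langle H,(I+U)S_{ij}\rangle .
$$

This is the first identity.

For the second, let $H$ run over the standard basis. For any matrix $M$,

$$
\sum HMH=\sum H^\top MH^\top=M^\top,\qquad\sum H^\top MH=\sum HMH^\top=\operatorname{tr}(M)I .
$$

It follows that $\sum v_i^2=\sum v_j^2=-2(d-1)I$ and $\sum v_jv_i=(2-d)U^\top-\operatorname{tr}(U)I$. Hence

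$$
\sum\ddot s_{ij}=-\sum\operatorname{tr}\big(U(v_i^2-2v_jv_i+v_j^2)\big)=4(d-1)\operatorname{tr}U+2d(2-d)-2(\operatorname{tr}U)^2 .
$$

Substituting $\operatorname{tr}U=d-s_{ij}$ gives $4s_{ij}-2s_{ij}^2$, as claimed.

**Step 2: the second variation.** Sum over the standard basis. By (22) and $\phi''\le0$,

$$
D_2:=\frac2n\sum_G\langle v^G,\operatorname{Hess}F_\sigma(W)v^G\rangle=\mathbb E\sum_G\big(\phi'(s)\ddot s+\phi''(s)\dot s^2\big)\le2P. \tag{23}
$$

**Step 3: the first variation.** Since $\det U=1$, the eigenvalue $-1$ of $U$ has even multiplicity. The nonreal eigenvalues come in conjugate pairs. So every nonzero eigenvalue of $S_{ij}\succeq0$ has even multiplicity, and $\|S_{ij}\|_2\le\frac12\operatorname{tr}S_{ij}=s_{ij}$.

The symmetric part of $W_l^\top W_i$ is $I-\frac12S_{il}$. Thus, for every $l$,

$$
\langle W_l,W_iS_{ij}\rangle=2s_{ij}-\tfrac12\operatorname{tr}(S_{il}S_{ij})\ge s_{ij}(2-s_{il}).
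$$

Take $G=\overline W=\frac1n\sum_lW_l$ in (22). We get $\dot s_{ij}\le-s_{ij}(4-m_i-m_j)$. By the symmetry between $i$ and $j$,

$$
D_1:=\frac2n\langle\nabla F_\sigma(W),v^{\overline W}\rangle\le-2\,\mathbb E[\omega(s_{ij})(2-m_i)]=-2P-2\,\mathbb E[\omega(s_{ij})(s_{ij}-m_i)].
$$

Since $\mathbb E_j(s_{ij}-m_i)=0$ and $\omega'\ge c$, the last expectation equals

$$
\mathbb E[(\omega(s_{ij})-\omega(m_i))(s_{ij}-m_i)]\ge c\,\mathbb E(s_{ij}-m_i)^2 .
$$

Moreover, $m_j-\mathbb Es=\mathbb E_i(s_{ij}-m_i)$. Jensen's inequality gives $\operatorname{Var}(m_j)\le\mathbb E(s_{ij}-m_i)^2$, and so $\operatorname{Var}(s)\le2\,\mathbb E(s_{ij}-m_i)^2$. We conclude that

$$
D_1\le-2P-c\operatorname{Var}(s). \tag{24}
$$

**Step 4: combining the two variations.** Let $\beta=\max\{-D_1,-D_2\}$. Adding (23) and (24) gives $\beta\ge c\operatorname{Var}(s)$. Inequality (24) alone gives $\beta\ge2P$.

Partition $\mathrm{SO}(d)$ into boundedly many sets of diameter at most $1$. By the Cauchy–Schwarz inequality, $W_i$ and $W_j$ fall in the same set with probability at least $c$. Thus $\mathbb P(s\le\frac12)\ge c$, and

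$$
\operatorname{Var}(s)\ge\tfrac14\,\mathbb P(s\le\tfrac12)\,\mathbb P(s>1)\ge c\,\mathbb P(s>1).
$$

So $\mathbb P(s>1)\le C\beta$. The bounds on $\omega$ give $P\ge c\,\mathbb Es-C\,\mathbb P(s>1)$. Therefore $\mathbb Es\le C\beta$, and (21) yields $\beta\ge c\Delta^2/n$.

**Step 5: removing the global rotation.** Every $G$ used above has $\|G\|_2\le1$. Write $v^G=u^G+o^G$, where $o^G$ is the constant tuple with blocks $G-G^\top$. Then $\|u_i^G\|\le2\|W_i-I\|$.

By invariance, $\langle o^G,\nabla F_\sigma\rangle$ vanishes identically. Hence $\langle o^G,JF_\sigma\,a\rangle=0$ for every $a$.

If $\beta=-D_1$, then $|\langle\nabla F_\sigma,u^{\overline W}\rangle|\ge c\Delta^2$, and so $\|\nabla F_\sigma\|\ge c\Delta$.

If $\beta=-D_2$, then some basis element $G$ satisfies $\langle v^G,JF_\sigma v^G\rangle\le-c\Delta^2$. By (7),

$$
\langle u^G,JF_\sigma u^G\rangle=\langle v^G,JF_\sigma v^G\rangle-\langle\nabla F_\sigma,[o^G,u^G]\rangle\le-c\Delta^2+C\Delta\|\nabla F_\sigma\| .
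$$

After decreasing $c$, one of the two alternatives of the proposition follows. ∎

### B.2 From the Population to the Data

Work on the event of Appendix A.3, and write $\sigma=\sigma_0$. Rotate $\widehat X$ globally so that $\Delta=\|X-\widehat X\|$. Define

$$
W_i=\widehat X_i^\top X_i,\qquad R(X)=f_\sigma(X)-F_\sigma(W).
$$

The point $W$ satisfies the hypothesis of Proposition 1. The substitution $X\mapsto W$ commutes with right multiplication by $e^a$, so it preserves $\nabla$ and $J$. In particular, $\nabla R(\widehat X)=0$.

We have $R=\sum_{i<j}r_{ij}(X_i,X_j)$, where

$$
r_{ij}=e_{ij}+\frac1n\big(\psi_I-\psi_{\widehat X_i\widehat X_j^\top}\big).
$$

By (9) and (17), the $k$-th derivatives of the added term are $O(\varepsilon\sigma^{1-k}/n)$ for $1\le k\le3$. So (11), (12) and (13) also hold with $r$ and $R$ in place of $e$ and $f_\sigma-F_\sigma$. Furthermore, (17) gives

$$
\sup_x\|Jr_i^{\widehat X}(x)\|_2\le C\varepsilon/\sigma. \tag{25}
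$$

*Gradient and value.* Since $\nabla r_i^{\widehat X}(\widehat X_i)=0$,

$$
\nabla_iR(X)=\nabla\big(r_i^X-r_i^{\widehat X}\big)(X_i)+\big(\nabla r_i^{\widehat X}(X_i)-\nabla r_i^{\widehat X}(\widehat X_i)\big).
$$

Apply (12) to the first term and (25) to the second. This gives $\|\nabla R(X)\|\le C(\varepsilon/\sigma)\|X-\widehat X\|$, and the bound is valid at every point $X$. Integrating it along the geodesic from $\widehat X$, we obtain

$$
\|\nabla R(X)\|\le C\frac\varepsilon\sigma\Delta,\qquad|R(X)-R(\widehat X)|\le C\frac\varepsilon\sigma\Delta^2. \tag{26}
$$

*Hessian.* Suppose that $\|u_i\|\le2\|W_i-I\|$ for all $i$. Then $\|u\|\le2\Delta$. The blocks $u_i$ are bounded, so also $(\sum_i\|u_i\|^4)^{1/2}\le C\Delta$. By (13), (25), the Cauchy–Schwarz inequality and (12),

$$
|\langle u,JR(X)u\rangle|\le C\frac\varepsilon\sigma\|u\|^2+\sum_i\big\|J(r_i^X-r_i^{\widehat X})(X_i)\big\|_2\|u_i\|^2\le C\frac\varepsilon{\sigma^2}\Delta^2. \tag{27}
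$$

Finally, $\varepsilon/\sigma\le\varepsilon/\sigma^2\le\varepsilon^{1/3}$. For small $\varepsilon_0$, the errors in (26) and (27) are at most half of the corresponding terms in Proposition 1. This proves (5) and (6). ∎

## Appendix C. Full Proof of Theorem 4

Write $h=f_{\sigma_0}-f_{\sigma_0}(\widehat X)$, $L=1/\mu$ and $\rho=n^{-5}$.

By (9) and the degree bound, the second and third left-invariant derivatives of $h$ have norm at most $C/(p\sigma_0^2)$ as multilinear forms. For small $c_1$, we therefore have

$$
\|Jh(X)\|_2\le L,\qquad\|Jh(X)-Jh(X')\|_2\le L\|X-X'\|. \tag{28}
$$

The standing assumption gives $L\le n$ and $K\le n^5$, so $KL\rho^2\le n^{-4}$. By (5), $0\le h\le Cn/\sigma_0$.

For a step $b=-\mu\nabla h(X)+\xi$, Taylor's formula gives

$$
h(Xe^b)\le h(X)-\frac{\|\nabla h(X)\|^2}{2L}+\frac{L\rho^2}2\le h(X)-\frac L4\|b\|^2+L\rho^2. \tag{29}
$$

Split Stage I into epochs of $\ell=\lceil C_2L\sigma_0^{-1}\log n\rceil$ steps, and let $r=c_2/\ell$. Here $C_2$ is a large constant and $c_2$ is a small one. Then $\rho\le r$ and $Lr\le\lambda/2$. Call an epoch *short* if the norms of its steps sum to at most $r$.

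### C.1 Escaping Negative Curvature

**Lemma 4.** *If an epoch starts at a point $X$ with $\lambda_{\min}(\operatorname{Hess}h(X))\le-\lambda/2$, then its conditional probability of being short is at most $n^{-14}$.*

*Proof.* Let $S=\mathrm{Id}-\mu\operatorname{Hess}h(X)$. Then $S\succeq0$ and $\|S\|_2\ge1+\mu\lambda/2$. Let $v$ be a unit leading eigenvector of $S$.

Fix all perturbations of the epoch except the first. Suppose that two values $\xi$ and $\xi+\theta v$ of the first perturbation both produce short epochs. Then $\|\nabla h(X)\|\le2Lr$. The two trajectories have the form $Xe^{a^k}$ and $Xe^{\tilde a^k}$, with $\|a^k\|,\|\tilde a^k\|\le r$ and $\tilde a^1-a^1=\theta v$.

For $k\ge1$, both trajectories are updated by the same map

$$
\Psi_k(a)=\log(e^ae^{b(a)}),\qquad b(a)=-\mu\nabla h(Xe^a)+\xi^k .
$$

On the ball $\|a\|\le r$, we have $\|b(a)\|\le4r$. By (7), $\|Jh(X)-\operatorname{Hess}h(X)\|_2\le CLr$. Together with (28), this gives

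$$
Db(a)=-\mu Jh(Xe^a)\,(\mathrm{Id}+O(r))=-\mu\operatorname{Hess}h(X)+O(r)
$$

in operator norm. The blockwise map $(a,b)\mapsto\log(e^ae^b)-a-b$ has derivative $O(r)$ in this range. Hence $\|D\Psi_k-S\|_2\le Cr$ on the ball.

It follows that $\tilde a^{k+1}-a^{k+1}=(S+E_k)(\tilde a^k-a^k)$ with $\|E_k\|_2\le Cr$. Expanding the product, and taking $c_2=r\ell$ small, we obtain

$$
2r\ge\|\tilde a^\ell-a^\ell\|\ge(2-e^{Cr\ell})\,\|S\|_2^{\ell-1}|\theta|\ge\tfrac12(1+\mu\lambda/2)^{\ell-1}|\theta| .
$$

For large $C_2$, this forces $|\theta|\le n^{-20}$.

Thus the first perturbations that produce a short epoch meet each line parallel to $v$ in a set of length at most $n^{-20}$. Under the uniform law on a ball of radius $\rho$ in dimension $O(n)$, their probability is at most $Cn^{-20}\sqrt n/\rho\le n^{-14}$. ∎

### C.2 Reaching the Minimizer

Summing (29) over Stage I gives $\frac L4\sum\|b\|^2\le Cn/\sigma_0$. An epoch that is not short contributes at least $r^2/\ell$ to $\sum\|b\|^2$. So such epochs contain at most

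$$
\frac{Cn\ell^4}{\sigma_0L}\le Cnp^{-3}\sigma_0^{-11}\log^4n
$$

steps in total. For large $C_1$, some complete epoch is therefore short.

By Lemma 4 and a union bound, with probability at least $1-n^{-9}$, every short epoch starts at a point where $\lambda_{\min}(\operatorname{Hess}h)>-\lambda/2$. By (28) and $Lr\le\lambda/2$, we have $\lambda_{\min}(\operatorname{Hess}h)>-\lambda$ throughout such an epoch.

At each of its iterates, (5) and (6) then give $\|\nabla h\|^2\ge\lambda^2\sigma_0h/2$. By (29), each of its steps satisfies

$$
h(Xe^b)\le\Big(1-\frac{\lambda^2\sigma_0}{4L}\Big)h(X)+L\rho^2 .
$$

Every later step increases $h$ by at most $L\rho^2$. For large $C_2$, the output of Stage I thus satisfies

$$
h(X^0)\le\frac{Cn}{\sigma_0}\exp\Big(-\frac{\lambda^2\sigma_0\ell}{4L}\Big)+KL\rho^2\le2n^{-4}\le\lambda\varepsilon^2\sigma_0^2 .
$$

The lower bound in (5) gives $\operatorname{dist}(X^0,\widehat X)\le\varepsilon\sigma_0$. ∎

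## Appendix D. Proof of Proposition 2

We use the following consequence of [11, Theorem 3]. If $p^2q^2\ge C\log n/n$, then with probability $1-O(1/n)$, every $X$ in a neighborhood of $\mathbf I$ satisfies

$$
f(X)-f(\mathbf I)\ge c\,npq\,\min_Q\sum_i\|X_i-Q\|. \tag{30}
$$

Let $\theta_{mj}$ be the angle of $Y_{mj}$. Suppose that node $m$ has angle $\theta$ and all other nodes are at $I$. Up to an additive constant, $f$ then equals $2\sqrt2\,g_m(\theta)$, where

$$
g_m(\theta)=\sum_{j\in\mathcal E_m}\Big|\sin\frac{\theta-\theta_{mj}}2\Big| .
$$

*A local minimum in one variable.* With probability at least $1-2^ne^{-cqn^2}$, the outlier graph has no independent set of size at least $n/2$. It then contains a matching with at least $n/4$ edges. Choose such a matching as a function of the graph. Condition on the graph and on all measurements outside the matching.

For each matched edge, choose one endpoint $m$. Let $\tilde g_m$ be $g_m$ without the matched term. These functions are determined by the conditioning. If (30) holds, then

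$$
\tilde g_m'(0+)\ge\tfrac12,\qquad\tilde g_m'(2\pi-)\le-\tfrac12 .
$$

So, with probability $1-o(1)$, the conditioned data satisfy these inequalities, together with $|\mathcal E_m|\le2nq$, for all chosen $m$.

The function $\tilde g_m'$ jumps only upward, and between jumps its slope is at least $-nq/2$. To descend from $\frac12$ to $-\frac12$, it must therefore satisfy $|\tilde g_m'|<\frac12$ on a set of measure at least $2/(nq)$.

The angles of the matched edges are independent and uniform. With conditional probability at least $1-e^{-1/(4\pi q)}\to1$, one of them, say $\theta^\dagger\ne0$ at node $m$, falls in the corresponding set. The matched term has one-sided slopes $\pm\frac12$ at $\theta^\dagger$. So $\theta^\dagger$ is a strict local minimizer of $g_m$.

*A local minimum in all variables.* Let $X^\dagger$ have angle $\theta^\dagger$ at $m$ and equal $I$ elsewhere. Take $X$ near $X^\dagger$. After a small global rotation, $Q=I$ minimizes $\sum_{j\ne m}\|X_j-Q\|$. Call the minimum $\delta$, and let $\theta$ be the angle of $X_m$.

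Let $X'$ be $X$ with $X_m$ replaced by $I$. By (30) and the triangle inequality,

$$
f(X')-f(\mathbf I)\ge c\,npq\,\delta,\qquad f(X)-f(X')\ge2\sqrt2\,\big(g_m(\theta)-g_m(0)\big)-2\delta .
$$

Since $f(X^\dagger)-f(\mathbf I)=2\sqrt2\,(g_m(\theta^\dagger)-g_m(0))$, we conclude that

$$
f(X)-f(X^\dagger)\ge2\sqrt2\,\big(g_m(\theta)-g_m(\theta^\dagger)\big)+(c\,npq-2)\delta\ge0 .
$$

Thus $X^\dagger$ is a local minimizer of (2), and it is not a global rotation of $\mathbf I$. ∎
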